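# Matching the Optimal k-Median Cost in a Tree in Õ(nk²) Time with One Extra Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the k-median problem in a directed or undirected tree with n nodes, whose weights and lengths are integers between 0 and U. We present a deterministic algorithm that places k+1 proxies at a cost no larger than that of an optimal placement of k proxies. It takes Õ(nk²) time and Õ(nk) space, whatever the shape of the tree. With ⌊log₂ k⌋+1 extra proxies, Õ(n) time and space suffice for every k. With no extra proxy, we reduce the error to ε times the saving brought by a (k+1)st proxy in Õ(nk²/ε) time, and to ε times the optimum in Õ(n/ε³) time. Here Õ hides a fixed power of log(nU/ε).

**Keywords:** Algorithms, Dynamic Programming, k-Median Problem, Lagrangian Relaxation, Resource Augmentation.

## 1 Introduction

Let T be a tree with n nodes, with weights on its nodes and lengths on its edges. Some nodes are chosen as service centers, or *proxies*, and every node pays its weight times its distance to the nearest proxy. The k-median problem asks for k proxies that minimize the total payment. We denote this minimum by ‖T‖ₖ. In the directed version, which models web proxies, requests travel only towards the root, and the root must be a proxy.

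Kariv and Hakimi [1] solved the undirected problem in O(n²k²) time, and Tamir [2] improved this to O(n²k). For directed trees, Vigneron et al. [3] obtained O(Pk²) time and O(nk) space, where P is the path length of the tree. This is O(k²n log n) for balanced trees, but quadratic in n in the worst case. Near-linear bounds are known for fixed k, in directed [4, 5] and in undirected trees [6], but the exponent of the logarithm grows with k. In [6], for instance, the bound is O(n log^{k+2} n). We know of no exact algorithm for arbitrary weights that runs in time n^{2−c}k^{O(1)} with c > 0.

The main contribution of this paper is that a single extra proxy removes the quadratic dependence on n. We assume that weights and lengths are integers in [0, U], and we let Õ hide a fixed power of log(nU/ε), where 0 < ε ≤ 1. For directed and undirected trees, and for every k, we give deterministic algorithms with the following guarantees.

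| Proxies | Cost at most | Time | Space | Theorem |
|---|---|---|---|---|
| k+1 | ‖T‖ₖ | Õ(nk²) | Õ(nk) | 3.5 |
| k+⌊log₂ k⌋+1 | ‖T‖ₖ | Õ(n) | Õ(n) | 3.2 |
| k | ‖T‖ₖ + ε(‖T‖ₖ − ‖T‖ₖ₊₁) | Õ(nk²/ε) | Õ(nk/ε) | 3.5 |
| k | (1+ε)‖T‖ₖ | Õ(n/ε³) | Õ(n/ε²) | 3.6 |

Up to logarithms, the first line gives every tree the bounds that [3] achieves for balanced ones. The second also removes the factor k from the space, which [3] identifies as the practical bottleneck. We do not obtain an exact k-median within these bounds.

Near-linear methods are known for approximating the cost within a factor 1+ε, including coresets for undirected graphs of bounded treewidth [7] and approximation schemes for doubling metrics [8]. Such a guarantee does not yield the first three lines. In a star, one more proxy may save only a 1/n fraction of the cost.

Our approach is to charge a price λ for each proxy. The *slack* of a placement is the amount by which it exceeds the optimum of this priced problem. We show that a k-median has slack O(λ log k), and that slack is a sum of nonnegative terms, each monotone in a single distance. Rounding these terms causes an error proportional to the slack, which may be far smaller than the cost. The rounded problem has a dynamic program of near-linear size.

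Several ingredients come from earlier work. Pricing the proxies and combining two priced optima is the method of Jain and Vazirani [9]. Li and Svensson [10] showed the usefulness of a few extra centers in general metrics. Our dual variables are those of the tree partitioning problem of Bárány, Edmonds and Wolsey [11]. Shah and Farach-Colton [12] solved the priced problem in O(n log n) time, and Lemma 3.1 adapts their approach.

## 2 Notations and Preliminaries

The tree T is rooted, and T_v is the subtree rooted at v. Each edge gives two *arcs* (u,v) and (v,u), whose lengths d(u,v) and d(v,u) may differ. We extend d to all pairs of nodes by summing along paths. For a nonempty set S of nodes,

cost(S) = Σ_v w(v) · min_{f∈S} d(v,f),

and ‖T‖ₜ is the least cost of a set of at most t nodes. We assume 1 ≤ k < n and write

Δ = ‖T‖ₖ − ‖T‖ₖ₊₁,  β = ⌊log₂ k⌋ + 1,  z⁺ = max(z, 0).

This model includes directed trees. Give the root weight 1 and every downward arc length 2n²U²+1. A set containing the root then has its directed cost, and any other set costs more than 2‖T‖₁. All our outputs cost at most 2‖T‖₁, so they contain the root.

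We also assume that each node has at most two children. This is arranged by adding O(n) copies of nodes, of weight zero, joined to their originals by arcs of length zero. These reductions change log(nU) by only a constant factor.

Each internal node has one *heavy* child, a child with a largest subtree. Its other child, if any, is *light*. A node lies in at most log₂ n subtrees rooted at light children. A missing child contributes 0 to a sum and 1 to a product.

A *part* (A,f) is a connected set A of nodes with a *center* f ∈ A. A *layout* Π is a partition of T into parts. We write |Π| for its number of parts, and cost(Π) for the cost of serving each node from the center of its part. The set of centers costs at most cost(Π).

**Lemma 2.1.** *For 1 ≤ t ≤ n, the least cost of a layout with t parts is ‖T‖ₜ. Moreover, ‖T‖ₜ ≥ ‖T‖ₖ − tΔ.*

**Proof:** Let S be an optimal set of exactly t nodes. Assign each node to a nearest proxy, breaking ties first by number of edges and then by a fixed order on S. Each proxy is assigned to itself. If v is assigned to f, then so is the next node on the path from v to f, since a better proxy for that node would also be better for v. We therefore obtain a layout of cost ‖T‖ₜ.

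The inequality is the usual submodularity bound. If S* is a k-median, then

‖T‖ₖ − ‖T‖ₜ ≤ cost(S*) − cost(S* ∪ S) ≤ Σ_{f∈S} (cost(S*) − cost(S* ∪ {f})) ≤ tΔ.

The middle step holds node by node, as a maximum of nonnegative savings is at most their sum. ∎

### 2.1 Pricing the Proxies

The sequence ‖T‖ₜ need not be convex. In the example of [3, Figure 1] it is 25, 12, 8, 1, 0. Let L be its lower convex envelope on [1,n], and set

λ = L(k) − L(k+1),  Z = L(k) + λk.

Then λ ≥ 0, and Z is the minimum of cost(Π) + λ|Π| over all layouts. The *slack* of a layout is

s(Π) = cost(Π) + λ|Π| − Z ≥ 0.

For any price μ ≥ 0 we define numbers α(v), from the leaves up. The *profit* of a part (A,f) is Σ_{v∈A} (α(v) − w(v)d(v,f)). We choose α(v) so that the largest profit of a part with top node v equals μ. Every part then has profit at most μ, and every layout satisfies

cost(Π) + μ|Π| = Σ_v α(v) + Σ_{(A,f)∈Π} (μ − profit(A,f)).  (1)

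Choose a most profitable part containing the root, and repeat in the remaining subtrees. This makes the last sum zero, so the optimum at price μ is Σ_v α(v). The same holds in every subtree, which gives |α(v)| ≤ 2(μ + n²U²).

For an arc (u,v) and an integer x ≥ 0, let M_{uv}(x) be the maximum of

Σ_{y∈A} (α(y) − w(y)(d(y,v) + x))

over the connected sets A that contain v but not u. This function is nonincreasing, and

M_{uv}(x) = α(v) − w(v)x + Σ_y M_{vy}(x + d(y,v))⁺,  (2)

where y ranges over the neighbors of v other than u.

A *tariff* consists of a number a(f) ≥ 0 for each node and two nonnegative monotone functions in_{uv} and out_{uv} for each arc. It charges a part (A,f) the amount a(f), plus one term for each arc (u,v) that points away from f and has u ∈ A. This term is in_{uv}(d(v,f)) if v ∈ A, and out_{uv}(d(v,f)) otherwise. The *charge* of a layout is the sum of the charges of its parts. For example, cost(Π) is the charge under the *cost tariff*, given by a = 0, in_{uv}(x) = w(v)x and out_{uv} = 0.

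**Lemma 2.2.** *Take μ = λ. Then s(Π) is the charge of Π under the slack tariff*

in_{uv} = (−M_{uv})⁺,  out_{uv} = M_{uv}⁺,  a(f) = λ − α(f) − Σ_y M_{fy}(d(y,f))⁺,

*where y ranges over the neighbors of f.*

**Proof:** Fix a part (A,f) and direct all edges away from f. For each resulting arc (u,v), put m_v = M_{uv}(d(v,f)). Put m_f = λ − a(f). This is the largest profit of a part with center f, so a(f) ≥ 0. By (2), every node v satisfies

m_v = α(v) − w(v)d(v,f) + Σ_{v→y} m_y⁺.

Let B be the set of nodes outside A that are adjacent to A. Summing over v ∈ A gives

Σ_{v∈A} m_v = profit(A,f) + Σ_{y∈A−{f}} m_y⁺ + Σ_{y∈B} m_y⁺.

Since m⁺ − m = (−m)⁺, we obtain

λ − profit(A,f) = a(f) + Σ_{y∈A−{f}} (−m_y)⁺ + Σ_{y∈B} m_y⁺.

The right side is the charge of (A,f). The lemma now follows from (1). ∎

### 2.2 Mixing Two Layouts

**Lemma 2.3.** *Let Π⁻ and Π⁺ be layouts of slack zero with |Π⁻| ≤ k < |Π⁺|. Given these layouts and an integer t with |Π⁻| ≤ t ≤ |Π⁺|, one can find in Õ(n) time a set of at most t proxies of cost at most Z − λt + βλ.*

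**Proof:** Let H be the bipartite graph that joins a part of Π⁻ to a part of Π⁺ whenever they intersect. An intersection graph of subtrees of a tree has no induced cycle of length four or more [13], so H is a forest. Each node of T belongs to the edge of H that joins its two parts.

Given a set F of edges of H, serve a node from its center in Π⁺ if its edge is in F, and from its center in Π⁻ otherwise. Let c(F) be the resulting cost. Let N(F) be the number of parts of Π⁺ incident to an edge in F, plus the number of parts of Π⁻ incident to an edge outside F. At most N(F) proxies are used, so c(F) + λN(F) ≥ Z.

Let F′ be the complement of F. Call a vertex of H *split* if it is incident to both F and F′, and let b(F) be the number of split vertices. Then

c(F) + c(F′) = cost(Π⁻) + cost(Π⁺),  N(F) + N(F′) = |Π⁻| + |Π⁺| + b(F).

Since c(F′) + λN(F′) ≥ Z, it follows that

c(F) + λN(F) ≤ Z + λb(F).  (3)

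We now order the edges of H so that b(F) ≤ β for every prefix F, by the standard argument for the pathwidth of a tree. Root each component of H. Define the mass of a vertex as the number of parts of Π⁻ in its subtree. List the edges in depth-first order, one component after another, always visiting a child of largest mass last. Every other child has at most half the mass of its parent.

Suppose that a prefix ends with the edge entering h. A split vertex is then either h, or a proper ancestor of h whose child towards h is not its last child. If h has positive mass, there are at most ⌊log₂ k⌋ such ancestors. If h has mass zero, then it is a leaf and is not split. Its parent has positive mass, so there are at most ⌊log₂ k⌋+1 such ancestors. In both cases b(F) ≤ β.

As the prefix grows, N(F) goes from |Π⁻| to |Π⁺| and increases by at most one at each step. Hence some prefix has N(F) = t, and (3) applies to it. ∎

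Such layouts Π⁻ and Π⁺ always exist: take the endpoints of the linear piece of L that contains [k, k+1]. Consequently,

‖T‖ⱼ + λj − Z ≤ βλ  for j = k and j = k+1.  (4)

### 2.3 Dynamic Programming Recurrences

Fix a tariff with integer values. Take a variable Y, and a variable X_f for each node f. All layouts are recorded in the polynomial

Φ = Σ_Π Y^{charge(Π)} ∏_{f a center of Π} X_f.

A *partial layout* of T_v is a partition of T_v into connected sets, each with a center, except that the set containing v may have none. Its monomial is formed in the same way, using the charges of its centers and of the arcs inside T_v.

For f ∈ T_v, let E_v(f) be the sum of the monomials of the partial layouts in which the set containing v has center f. Let I_v(x) be the sum for those in which this set has no center. Here the set is charged as if its center were outside T_v, at distance x from v. If v has a parent p, define

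R_v = Σ_{f∈T_v} E_v(f) · Y^{out_{vp}(d(p,f))},  (5)

J_v(x) = Y^{in_{pv}(x′)} · I_v(x′) + Y^{out_{pv}(x′)} · R_v,  where x′ = x + d(v,p).  (6)

**Lemma 2.4.** *Let c and c′ be the children of v, in either order. Then*

I_v(x) = J_c(x) · J_{c′}(x),  E_v(v) = X_v · Y^{a(v)} · I_v(0),  (7)

E_v(f) = E_c(f) · Y^{in_{cv}(d(v,f))} · J_{c′}(d(v,f))  for f ∈ T_c.  (8)

*If v is the root, then Φ = Σ_f E_v(f).*

**Proof:** Suppose that the center serving v lies outside T_c, at distance x from v. If c is in the same set as v, then the arc (v,c) pays its in-charge, which gives the first term of J_c(x). Otherwise c is the top node of a part, and the arcs (v,c) and (c,v) both pay their out-charges, which gives the second term. If instead the center lies in T_c, then c is in the same set as v, and the arc (c,v) pays its in-charge. Once the center is fixed, the choices in the two subtrees are independent. ∎

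## 3 The Algorithm

The algorithm has three phases. The first finds the price λ and the slack tariff. The second rounds the tariff and builds a small circuit for Φ. The third extracts from this circuit a layout with the required number of parts.

Throughout, we use balanced search trees with the usual lazy updates. An update to an interval of keys is stored at logarithmically many nodes, and is passed to their children when they are visited. Shifting all keys only changes an offset.

### 3.1 Finding the Price

**Lemma 3.1.** *Let μ ≥ 0 be an integer bounded by (nU)^{O(1)}. In Õ(n) time one can compute all α(v), a layout minimizing cost(Π) + μ|Π|, and a structure that evaluates any M_{uv}(x) in Õ(1) time.*

**Proof:** We store a piecewise linear function on the integers as a search tree of its pieces. We can evaluate it, shift its argument, add a linear function on an interval, or set it to zero on a ray, each in Õ(1) time. By copying the nodes that change, we keep all earlier versions.

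To take the positive part of some M_{uv}, we find by binary search the ray on which it is nonpositive. If this ray exists, it starts no later than M_{uv}(0)⁺, because the weights are integers. Taking the positive part adds at most one piece. By (2), M_{pv} therefore has O(|T_v|) pieces when p is the parent of v.

*Downward arcs.* We process the nodes from the leaves up. Let v have heavy child c and light child c′. Once α(v) is known, (2) produces M_{pv} from the tree for M_{vc} in O(1 + |T_{c′}|) operations, by adding the pieces of M_{vc′}⁺ one at a time.

*The numbers α(v).* These are computed in the same pass. Let g_v(f) be the largest profit of a part with top node v and center f, omitting the term α(v). Thus α(v) = μ − max_f g_v(f). The value g_v(v) is the sum of M_{vy}(d(y,v))⁺ over the children y of v. For f ∈ T_c and x = d(v,f),

g_v(f) = g_c(f) + α(c) − w(v)x + M_{vc′}(x + d(c′,v))⁺,  (9)

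and symmetrically for f ∈ T_{c′}.

The increment in (9) is nonincreasing in x. We may therefore discard a pair (d(v,f), g_v(f)) if we keep another with no larger distance and no smaller value, since the latter remains at least as good at all ancestors. We keep the remaining pairs in a search tree ordered by distance, with at most one pair for each distance. The tree also stores the slopes between consecutive pairs, and their minimum in each subtree. Adding a linear function on an interval adds a constant to the slopes inside it, and only two other slopes must be recomputed.

At v we take over the tree of c, shift its keys, and add the increment (9) piece by piece. We insert the updated pairs of c′ and the pair of v. While some slope is nonpositive, we delete its right endpoint. The last pair then gives max_f g_v(f) and a center attaining it. Each deletion is charged to an insertion, so the whole pass takes O(n log n) operations.

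*The layout.* Let f be the center recorded for a top node v. Start with the path from v to f. Repeatedly add a child y of an included node u whenever M_{uy}(d(y,f)) > 0. This gives a part of profit μ, and we continue in the remaining subtrees. In total this takes O(n) evaluations.

*Upward arcs.* We process the nodes from the root down, keeping each upward function as a sum of stored functions. To take its positive part, we find the ray for the sum and set every summand to zero there. By (2), M_{cv} is obtained from M_{vp}⁺ by a shift, and by adding a linear function and the pieces of M_{vc′}⁺ to one summand. For M_{c′v}, we instead append a shifted copy of M_{vc}⁺ as a new summand. At the root, M_{vp}⁺ is replaced by zero. New summands appear only at light children, so each sum has O(log n) of them. The total time is again Õ(n). ∎

**Theorem 3.2.** *For integer weights and lengths in [0,U], the price λ and layouts Π⁻, Π⁺ as in Lemma 2.3 can be found in Õ(n) time and space. Within the same bounds one can find at most k + ⌊log₂ k⌋ + 1 proxies of cost at most L(k) ≤ ‖T‖ₖ.*

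**Proof:** Put λₜ = L(t) − L(t+1) for 1 ≤ t < n, with λ₀ = ∞ and λₙ = 0. A layout with t parts is optimal at price μ if and only if its cost is L(t) and λₜ ≤ μ ≤ λₜ₋₁. At price 0 the layout with n parts is optimal. At price n²U²+1 every optimal layout has one part.

We run a binary search over the multiples of 1/n² between these two prices, scaling the weights by n² in order to apply Lemma 3.1. It returns consecutive prices μ < μ′ and respective optimal layouts Π⁺ and Π⁻, with t⁺ > k and t⁻ ≤ k parts. Then

μ ≤ λ_{t⁺−1} ≤ λ ≤ λ_{t⁻} ≤ μ′ = μ + 1/n².

The three middle numbers are fractions with denominators less than n, so they are equal. Hence both layouts have slack zero, and λ = (cost(Π⁻) − cost(Π⁺))/(t⁺ − t⁻).

If k+β ≤ t⁺, Lemma 2.3 with t = k+β gives cost at most Z − λk = L(k). Otherwise the centers of Π⁺ suffice, as their cost is at most Z − λt⁺ ≤ L(k). ∎

The appendix shows that Ω(log k) extra proxies can be necessary to reach L(k).

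If λ = 0, then Π⁻ has cost zero and its centers meet all our guarantees. From now on we assume λ > 0. We multiply the weights by the denominator of λ, so that λ and the slack tariff are integral. Our guarantees are unaffected by this scaling.

### 3.2 Building the Circuit

Let 0 < δ ≤ 1. To *round* the slack tariff or the cost tariff, we keep the ⌈log₂(1/δ)⌉+1 leading bits of every value and replace the other bits by zeros. If τ(Π) is the original charge and τ′(Π) the rounded one, then

τ′(Π) ≤ τ(Π) ≤ (1+δ)τ′(Π).  (10)

No distance exceeds nU, so we regard the functions as constant beyond that point. Their values are bounded by (nU)^{O(1)}. Being monotone, each rounded function is then constant on each of Õ(1/δ) intervals, which we call its *steps*. Binary search finds all the steps in Õ(n/δ) time.

A *circuit* is an acyclic network of binary sum and product gates, whose inputs are 0 or monomials with coefficient 1.

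**Lemma 3.3.** *For either rounded tariff, a circuit with Õ(n/δ) gates that computes Φ can be built in Õ(n/δ) time.*

**Proof:** We evaluate (5)–(8) from the leaves up. Polynomials are represented by gates, so each addition or multiplication creates one gate.

The functions I_v and J_v are step functions of x, and we store their steps in search trees. The update "replace g by ag+b on an interval" can be applied lazily, because two such maps compose using O(1) gates. We store the values E_v(f) in another search tree, with keys d(v,f), subtree sums and lazy multipliers. It supports insertion, multiplication on an interval and summation over an interval. Each operation on either tree creates Õ(1) gates, and listing a tree creates O(1) gates per entry.

Let v have heavy child c, light child c′ and parent p. We do the following.

1. List J_{c′} and E_{c′}. For every f ∈ T_{c′}, compute E_v(f) by (8), using one evaluation of J_c.
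2. Take over the tree E_c and shift its keys. Apply (8) by one interval multiplication for each step of in_{cv} and of J_{c′}. Insert the values computed in item 1.
3. Turn the tree J_c into I_v by one interval multiplication for each step of J_{c′}. Compute E_v(v) and insert it.
4. Compute R_v by one interval sum for each step of out_{vp}.
5. Turn I_v into J_v by one update for each interval on which both in_{pv} and out_{pv} are constant, followed by a shift.

A leaf starts from I_v = 1 and an empty tree E_v. At the root, items 4 and 5 are replaced by a single sum, which gives Φ.

Assign the steps of each arc to its lower endpoint, and let Q = Õ(n/δ) be their total number. Every breakpoint of J_{c′} comes from a step assigned to a node of T_{c′}. The number of operations at v is therefore at most proportional to the number of steps assigned to v, to c and to the nodes of T_{c′}. Each node lies in at most log₂ n light subtrees, so there are O(Q log n) operations in all. ∎

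### 3.3 Choosing the Proxies

A *derivation* of a nonzero input is the input itself. A derivation of a sum gate is a derivation of one of its two inputs. A derivation of a product gate consists of a derivation of each of its inputs.

Multiplying the inputs used by a derivation gives a monomial. Its degree in the variables X_f is the *count* of the derivation, and its degree in Y is the *charge*. Nothing cancels, so the derivations of the output give exactly the monomials of the layouts.

**Lemma 3.4.** *Suppose we are given a circuit for Φ with G gates, a number Γ, integers j, W ≥ 1 and a sign σ = ±1. There is a procedure taking Õ(GW²) time and Õ(GW) space that returns either nothing or the centers of a layout with j parts. It returns those of a layout of least charge among the layouts with j parts, provided that*

*(a) this least charge is at most Γ, and*

*(b) every layout Π of charge at most 2Γ satisfies σ(|Π| − j) ≤ W.*

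**Proof:** We process the gates in order, keeping a table of derivations at each. At a gate, we form all derivations available from the tables of its inputs, and keep a cheapest one for each count. We discard those of charge above Γ or count above n. Let t* be the remaining count that maximizes σt*. We then discard every count t with σ(t* − t) > W. A table has at most W+1 entries, stored with pointers to the entries that formed them. This gives the stated bounds.

Assume (a) and (b), and fix a cheapest output derivation D* of count j. We claim that for every subderivation D of D*, the table of its gate has an entry with the same count and no larger charge.

By induction such an entry is formed, and it has charge at most Γ and count at most n. If it were discarded, the gate would have a derivation D′ of charge at most Γ with σ(count(D′) − count(D)) > W. Replacing D by D′ in D* would give a layout Π of charge at most 2Γ with σ(|Π| − j) > W. This contradicts (b) and proves the claim.

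To recover the centers, we start from the output entry of count j and follow the pointers to entries of positive count. No gate is visited twice. Indeed, two occurrences of a gate in a derivation cannot be nested. If one of them contained X_f, copying it over the other would give a monomial of Φ divisible by X_f², which is impossible. ∎

The main algorithm follows. It takes a target j, equal to k or k+1. Since Δ is not known, it tries all powers of two as estimates r of the ratio λ/Δ.

```
L1: Compute λ and the slack tariff (Theorem 3.2 and Lemma 3.1).
L2: For r = 1, 2, 4, ... while r ≤ 2(k+1) do
L3:    Round the slack tariff with δ = ε/(βr) and build its circuit.
L4:    If r ≤ 2 then (σ, W) ← (−1, k+1)
                else (σ, W) ← (+1, ⌈4k/r⌉ + 8β).
L5:    Run the procedure of Lemma 3.4 with Γ = βλ.
L6:    If it returns a set of proxies, compute its cost.
L7: Return the cheapest set found.
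```

A large r calls for finer rounding, and so for a larger circuit. The proof below shows that it also permits shorter tables, which pays for the increase.

**Theorem 3.5.** *Let T be a directed or undirected tree with integer weights and lengths in [0,U]. Let 0 < ε ≤ 1 and j ∈ {k, k+1}. In Õ(nk²/ε) time and Õ(nk/ε) space, the algorithm finds at most j proxies of cost at most*

‖T‖ⱼ + ε(‖T‖ₖ − ‖T‖ₖ₊₁).

*In particular, with j = k+1 and ε = 1, it finds at most k+1 proxies of cost at most ‖T‖ₖ in Õ(nk²) time and Õ(nk) space.*

**Proof:** We first show that the loop reaches a suitable r. With t⁺ = |Π⁺| ≥ k+1, Lemma 2.1 gives

‖T‖ₖ − t⁺Δ ≤ cost(Π⁺) = L(k) − λ(t⁺ − k) ≤ ‖T‖ₖ − λ(t⁺ − k).

Hence λ ≤ Δt⁺/(t⁺ − k) ≤ (k+1)Δ. Let r ≥ 1 be the least power of two with λ ≤ rΔ. Then r ≤ 2(k+1), and we consider this iteration.

Let Π* be a cheapest layout with j parts. By (4), s(Π*) ≤ βλ = Γ. Rounding does not increase charges, so condition (a) of Lemma 3.4 holds.

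Condition (b) is trivial when r ≤ 2. When r ≥ 4, the choice of r gives Δ < 2λ/r ≤ λ/2. Let Π be a layout with t parts and rounded charge at most 2Γ. By (10), s(Π) ≤ 4βλ. Lemma 2.1 then gives

‖T‖ₖ − tΔ ≤ cost(Π) = L(k) − λ(t−k) + s(Π) ≤ ‖T‖ₖ − λ(t−k) + 4βλ.

Thus (λ − Δ)(t − k) ≤ kΔ + 4βλ. It follows that t − j ≤ t − k ≤ 4k/r + 8β, which is (b).

Line L5 therefore returns the centers of a layout Π that has least rounded charge among those with j parts. By (10),

s(Π) ≤ (1+δ)s(Π*) ≤ s(Π*) + δβλ = s(Π*) + ελ/r ≤ s(Π*) + εΔ.

The two layouts have the same number of parts, so cost(Π) ≤ ‖T‖ⱼ + εΔ. The set returned in line L7 is at least as cheap.

It remains to bound the time and space. In every iteration G = Õ(nr/ε) and W = O(k/r + β). The time is Õ(GW²) = Õ(n(k²/r + r)/ε), and the space is Õ(GW) = Õ(n(k + r)/ε). Line L6 takes two passes over the tree. Since r = O(k) and there are O(β) iterations, the bounds follow. ∎

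The same three phases, applied to the cost tariff, give an approximation scheme that is near-linear for every k.

**Theorem 3.6.** *Under the assumptions of Theorem 3.5, at most k proxies of cost at most (1+ε)‖T‖ₖ can be found in Õ(n/ε³) time and Õ(n/ε²) space.*

**Proof:** If βλ ≤ εL(k), then Lemma 2.3 with t = k gives cost at most L(k) + βλ ≤ (1+ε)‖T‖ₖ.

Otherwise (4) gives ‖T‖ₖ ≤ L(k) + βλ ≤ 2βλ/ε. Round the cost tariff with δ = ε, build its circuit, and apply Lemma 3.4 with

j = k,  Γ = 2βλ/ε,  σ = −1,  W = ⌈8β/ε⌉.

Condition (a) holds by the bound on ‖T‖ₖ. A layout Π with t parts and rounded charge at most 2Γ satisfies

λ(k − t) ≤ Z − λt ≤ cost(Π) ≤ 4Γ.

Hence k − t ≤ W, which is (b). By (10), the returned centers cost at most (1+ε)‖T‖ₖ. The bounds follow from G = Õ(n/ε) and W = Õ(1/ε). ∎

## Appendix: A Lower Bound

Theorem 3.2 reaches the envelope L(k) with O(log k) extra proxies. We show that this order cannot be improved. The bound concerns L(k), and does not limit algorithms that compare themselves with ‖T‖ₖ.

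**Theorem A.1.** *For infinitely many k there is a directed tree, with unit lengths and weights at most 4, in which every placement of cost at most L(k) uses k + Ω(log k) proxies.*

**Proof:** Let H be the complete binary tree with levels 0, …, h, where h ≥ 1. Give each node v the weight w(v) = 5 − deg_H(v) ≥ 2. Form T by adding a new root above H, and give all edges length 1.

Let S be a placement, which necessarily contains the new root. Let eᵢ be the number of edges of H with exactly i ends in S. We charge price 5 for each proxy. A node of H in S then pays w(v) + deg_H(v). A node outside S pays at least w(v), and at least w(v)+2 if its parent is also outside S. Therefore

cost(S) + 5|S| ≥ 5 + Σ_{v∈H} w(v) + e₁ + 2e₂ + 2e₀ = K + e₀ + e₂,  (11)

where K = 5 + Σ_{v∈H} w(v) + |E(H)|.

The value K is attained when S ∩ H consists of all even levels, and also when it consists of all odd levels. The sizes of these two placements lie between 2^{h−1} and 2^{h+1}, and differ by at least 2^{h−1}. For every k between them, L(k) = K − 5k.

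Suppose that each such k has a placement S with |S| ≤ k+r and cost(S) ≤ L(k). By (11), k ≤ |S| ≤ k+r and e₀ + e₂ ≤ 5r.

The set S ∩ H is obtained from the even or the odd levels by complementing the subtree below each of these e₀ + e₂ edges, in order of increasing depth. At the moment when a subtree is complemented, its levels alternate. The change in the number of proxies is thus determined by the height of the subtree and a sign, and has at most 2h possible values. Hence |S| takes at most 2·C(2h+5r, 5r) values, where C denotes the binomial coefficient. Each of them serves at most r+1 values of k, so

2^{h−1} ≤ 2(r+1) · C(2h+5r, 5r).

For a sufficiently small constant c > 0 and all large h, this fails whenever r ≤ ch. Some k in the range therefore needs Ω(h) = Ω(log k) extra proxies. ∎
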